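# Global Convergence of Load-Side Primary Frequency Control with Sinusoidal Flows on Almost Every Strong Lossless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Topcu, Li and Low showed that frequency-based load control drives a network with linearized branch flows to the solution of an optimal load control (OLC) problem from every initial state. We prove the same conclusion for sinusoidal flows on connected lossless networks of any topology, with fixed voltage magnitudes and positive damping at every bus. The hypothesis is one explicit inequality. It bounds the constant injections and the load limits in terms of inertia, damping and the line susceptances, which determine a margin. We show that this margin is positive for almost all susceptances and estimate how often it is small. When such susceptances are multiplied by a large factor $s$, the theorem covers injections of order $\sqrt s$. This order is exact if every bus has inertia. A ten-bus example shows that some susceptances must be excluded. The underlying convergence criterion contains the linearized theorem as a special case.

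## I. Introduction

### A. Motivation

A controllable load can help balance a power network by adjusting its consumption until its marginal disutility equals the local frequency deviation. Zhao, Topcu, Li and Low [1] proved that this rule minimizes the total disutility without any communication. Their main theorem is global: every trajectory converges to the optimum.

The model in [1] linearizes the branch flows, so it is accurate only near the operating point. The flow on a lossless line is proportional to the sine of the angle across it. Far from equilibrium this angle can slip by full turns, and the injections can supply enough energy on each turn to sustain the slipping. Buses then keep different frequencies, and the loads do not reach the optimum.

Later work restored the sine and obtained local convergence [2], [3]. Both papers leave the region of attraction open. We ask when the optimum is still reached from the whole state space, in particular on meshed networks.

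### B. Summary

We keep the controller of [1] and use sinusoidal flows. Hold the angle of one line fixed in the unloaded network, and choose the other angles to minimize the power mismatch at the buses. Averaging this least mismatch over a full turn measures how strongly the network resists a slip of that line. The weakest line of the best spanning tree defines a margin $\sigma$. We prove three results.

1. Every trajectory converges to the OLC optimum if the injections and load limits are smaller than an explicit multiple of $\sigma$ (Theorem 1). The condition does not involve the cost functions or the initial state.
2. On every graph, $\sigma>0$ for almost all susceptances. More precisely, in a network of $n$ buses, the susceptances of a line for which its margin is below $\delta$ form a set of measure at most $n8^n\delta$ (Theorem 2).
3. If $\sigma>0$ and the susceptances are multiplied by a large $s$, convergence is global for injections up to order $\sqrt s$. If every bus has inertia, it fails for some injection of that order (Theorem 3).

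Theorem 1 follows from a criterion for general line characteristics (Theorem 4). Linear flows always satisfy this criterion, which recovers [1, Theorem 1].

### C. Prior work and structure of paper

The results of [2] and [3] allow meshed networks, and dynamic controllers as well, but require the initial state to be near an equilibrium. Choi and Li [4] estimate a region of attraction for swing equations on connected graphs.

The closest global results we know restrict the topology. Schiffer, Efimov and Ortega [5] prove almost global synchronization of radial microgrids, and Mercado-Uribe et al. [6] treat acyclic Kuramoto networks. Cho, Dong, Ha and Ryoo [7] treat the uniformly weighted complete graph when the product of inertia and coupling is small. For general $n$ their conditions depend on the initial state.

For one machine, the loss of global convergence to a slipping solution goes back to Tricomi [8], and the square-root scaling is classical. Global multimachine behavior was studied in [9]. For a fixed network with nondegenerate unloaded equilibria, sufficiently small injections can be handled by the persistence of gradient structure [10]. That argument gives no threshold. It also does not cover strong lines, because multiplying the susceptances by $s$ divides the effective damping by $\sqrt s$. The techniques we borrow are credited in Remark 1 and Section V.

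Section II gives the model and Section III the main results. Section IV proves them, using lemmas established in the Appendix. Section V works out examples, and Section VI concludes.

## II. Network model

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $x_+=\max\{x,0\}$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The vector of ones is $\mathbf 1$.

The network is a connected simple graph $(\mathcal N,\mathcal E)$ with $n\ge2$ buses, an arbitrary orientation, and incidence matrix $C$. Bus $j$ has phase angle $\theta_j$ and frequency deviation $\omega_j$. The line angles are $\eta=C^T\theta$, so $\eta_e=\theta_i-\theta_j$ for $e=(i,j)$. Lines are lossless and voltage magnitudes are fixed.

**Buses.** Generator buses $j\in\mathcal G$ have inertia $M_j>0$, and load buses $j\in\mathcal L$ have $M_j=0$. Either set may be empty. Every bus has a damping constant $D_j>0$, a constant net injection $P_j^m$, and a controllable load $d_j$ in a compact interval $[\underline d_j,\overline d_j]$. With $M=\operatorname{diag}(M_j)$ and $D=\operatorname{diag}(D_j)$, the dynamics are

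$$
\dot\theta=\omega,\qquad \frac{d}{dt}(M\omega)=P^m-d-\hat d-CP,\qquad \hat d=D\omega. \tag{1}
$$

At load buses the second equation is algebraic.

**Branch flows.** The flow on line $e$ is $P_e=f_e(\eta_e)$. Our main case is

$$
f_e(\phi)=B_e\sin\phi, \tag{2}
$$

where $B_e>0$ is the susceptance, with the voltage magnitudes absorbed. Nothing is linearized in (2), so $P^m$ includes the nominal injection as well as any step disturbance. The model of [1], with arbitrary initial flows $P^0$, is obtained from $\theta(0)=0$ and

$$
f_e(\phi)=P_e^0+B_e\phi. \tag{3}
$$

To cover both cases, we assume in general that $f_e$ is $B_e$-Lipschitz and has a nonnegative primitive $V_e$. For (2) we take $V_e(\phi)=B_e(1-\cos\phi)$. Put $V(\theta)=\sum_eV_e(\eta_e)$, so that $\nabla V=CP$. Let $\Lambda$ be the largest eigenvalue of the Laplacian $C\operatorname{diag}(B)C^T$. Then $\nabla V$ is $\Lambda$-Lipschitz. Since $0\le V(\theta-\nabla V/\Lambda)\le V(\theta)-|\nabla V|^2/(2\Lambda)$, we have

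$$
|\nabla V|^2\le 2\Lambda V. \tag{4}
$$

## III. Design and convergence of primary frequency control

### A. Optimal load control

The problem introduced in [1] is

$$
\textbf{OLC:}\qquad\min_{\underline d\le d\le\overline d,\ \hat d}\ \sum_j\Big(c_j(d_j)+\frac{\hat d_j^2}{2D_j}\Big)\quad\text{subject to}\quad\sum_j(d_j+\hat d_j)=\sum_jP_j^m .
$$

The following condition is in force throughout.

**Condition 1.** Each $c_j$ is continuous and strictly convex on $[\underline d_j,\overline d_j]$.

Each load applies the feedback

$$
d_j=d_j(\omega_j),\qquad d_j(\nu):=\arg\min_{\underline d_j\le x\le\overline d_j}\big(c_j(x)-\nu x\big). \tag{5}
$$

For smooth costs this is the controller of [1].

**Lemma 1.** *Each $d_j(\cdot)$ is continuous and nondecreasing. The equation $\sum_j(d_j(\nu)+D_j\nu)=\sum_jP_j^m$ has a unique root $\omega^*$. The unique solution of OLC is $d_j^*=d_j(\omega^*)$, $\hat d_j^*=D_j\omega^*$.*

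The optimal net injection is $p:=P^m-d^*-\hat d^*$, and $\mathbf 1^Tp=0$. A flow $P^*$ is optimal in the sense of [1] exactly when $CP^*=p$. We call

$$
\nabla V(\theta)=p \tag{6}
$$

the *power flow equation*. Its solutions are counted modulo a common shift of the angles and, for sinusoidal flows, modulo $2\pi$.

By Lemma 1, the map $\nu\mapsto D_j\nu+d_j(\nu)$ has a Lipschitz inverse. Hence (1), (5) is an ordinary differential equation in $(\theta,\omega_{\mathcal G})$ with a continuous right-hand side of at most linear growth. Solutions exist for all $t\ge0$ from every initial state. Our statements apply to every solution.

### B. Main results

In this subsection the flows are sinusoidal. Define

$$
\mu_e(\phi):=\min_{\theta:\ \eta_e=\phi}|\nabla V(\theta)|,\qquad
\sigma_e(B):=\frac1{2\sqrt2\,\pi}\int_0^{2\pi}\mu_e(\phi)\,d\phi,\qquad
\sigma(B):=\max_{\mathcal T}\min_{e\in\mathcal T}\sigma_e(B),
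$$

where $\mathcal T$ ranges over spanning trees. The margins $\sigma_e$ and $\sigma$ are continuous in $B$ and homogeneous of degree one.

Let $D_0=\min_jD_j$, $K=\max_jD_j$ and $\overline M=\max_jM_j$, and put

$$
\Gamma:=\sqrt{K^2+2\Lambda\overline M},\qquad a:=\frac{\Gamma}{D_0}\ge1. \tag{7}
$$

The size of the injections and load limits is measured by

$$
\rho:=|P^m|_1+\sum_j\max\{|\underline d_j|,|\overline d_j|\}.
$$

**Theorem 1.** *Suppose that*

$$
(n+2)\,a\,\rho<\sigma(B). \tag{8}
$$

*Then every trajectory of (1), (2), (5) has the following properties.*

1. *$(d(t),\hat d(t))$ converges to the solution $(d^*,\hat d^*)$ of OLC.*
2. *$\omega(t)$ converges to $\omega^*\mathbf 1$.*
3. *The real line angles $\eta(t)$ are bounded, and $CP(t)\to p$. If (6) has finitely many solutions, then $\eta(t)$ converges and $P(t)$ converges to an optimal flow.*

The next theorem shows that both requirements on the network are generic.

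**Theorem 2.** *Fix a connected graph.*

1. *For every line $e$, every choice of the other susceptances, and every $\delta>0$, the set $\{B_e>0:\sigma_e(B)<\delta\}$ has Lebesgue measure at most $n8^n\delta$.*
2. *For almost every $B\in(0,\infty)^{\mathcal E}$, we have $\sigma(B)>0$, and (6) has finitely many solutions for every $p$.*

Now fix $B$, $M$, $D$, the costs and the load limits, and give the lines the susceptances $sB$. Define the *radius of global convergence* $R(s)$ as the supremum of all $R\ge0$ such that $\omega(t)\to\omega^*\mathbf 1$ on every trajectory whenever $|P^m|_1<R$.

**Theorem 3.** *Suppose $\sigma(B)>0$. There are constants $\kappa_1,\kappa_2>0$ such that, for all sufficiently large $s$:*

1. *$R(s)\ge\kappa_1\sqrt s$, for any division into generator and load buses;*
2. *$\kappa_1\sqrt s\le R(s)\le\kappa_2\sqrt s$, if every bus has inertia;*
3. *$\kappa_1s\le R(s)\le\kappa_2s$, if no bus has inertia.*

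### C. Implications

1. *Strong networks.* For almost every $B$, and any given injections and load limits, the conclusions of [1, Theorem 1] hold for sinusoidal flows with susceptances $sB$ once $s$ is large enough. The same threshold serves all initial states and all costs satisfying Condition 1.

2. *Random susceptances.* Let the $B_e$ be independent and uniform on $[s,2s]$, so that $\Lambda\le2ns$. Apply Theorem 2 to the lines of one spanning tree. The probability that (8) fails is at most
$$
\frac{2n^38^n\rho\sqrt{K^2+4ns\overline M}}{D_0\,s}=O(s^{-1/2}).
$$

3. *Feasibility and convergence.* Solvability of (6) is a consequence of (8) and is not assumed. It is not sufficient for global convergence. By the implicit function theorem, (6) is solvable for injections up to order $s$, while a network with inertia at every bus loses global convergence at order $\sqrt s$.

4. *Uniqueness.* The limiting loads and frequency are unique. The limiting flows can depend on the initial state, and lines can slip finitely many turns before settling.

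5. *Size of the constants.* Theorem 3 determines the order in $s$ for a fixed network. Condition (8) can be conservative, and the general guarantee in Theorem 2 weakens exponentially with $n$. We do not claim that (8) holds at the operating point of a large real grid.

## IV. Convergence analysis

The argument has three steps.

1. We bound the power mismatch accumulated along a trajectory by the dissipated energy. This gives a Lyapunov function that grows with the number of slips, and proves Theorems 4 and 1.
2. We bound the area of the set of line angles and line flows at which the network is nearly balanced. This gives the estimate in Theorem 2.
3. We construct a slipping solution with injections of order $\sqrt s$, which completes Theorem 3.

We begin with general line characteristics $f_e$. Put

$$
v=\omega-\omega^*\mathbf 1,\qquad g=Dv+d-d^*,\qquad y=\nabla V(\theta)-p .
$$

Then

$$
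\frac d{dt}(Mv)=-g-y,\qquad \dot\eta=C^Tv,\qquad |\dot y|\le\Lambda|v|\ \text{ a.e.} \tag{9}
$$

The last bound holds because $\nabla V$ is unchanged by a common shift of the angles. Monotonicity and boundedness of the controllers give

$$
v^Tg\ge D_0|v|^2,\qquad |g|\le K|v|+\epsilon, \tag{10}
$$

with $\epsilon=|\overline d-\underline d|$. If each $d_j(\cdot)$ is $\ell_j$-Lipschitz, (10) also holds with $K=\max_j(D_j+\ell_j)$ and $\epsilon=0$. Either choice may be used in Lemma 2 and Theorem 4, with $\Gamma$ and $a$ given by (7).

Let $z=(|y|-\epsilon)_+\,y/|y|$, with $z=0$ when $y=0$.

**Lemma 2.** *Along every trajectory, for almost every $t$,*

$$
|z|\,|v|+\frac1\Gamma\frac d{dt}\big(z^TMv\big)\le\Gamma|v|^2 .
$$

For each line define

$$
m_e(\phi):=\inf_{\theta:\ \eta_e=\phi}|\nabla V(\theta)-p|,\qquad
S_e(\phi):=\frac1{\sqrt2}\left|\int_0^\phi(m_e(x)-\epsilon)_+\,dx\right|,\qquad
h_e:=\liminf_{|\phi|\to\infty}\frac{S_e(\phi)}{|\phi|}.
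$$

The value $h_e=\infty$ is allowed. Shifting the angle at one end of $e$ shows that $m_e$ is $\Lambda$-Lipschitz, so $S_e$ is locally Lipschitz.

**Theorem 4.** *Let $\mathcal T$ be a spanning tree, and let $q$ be the unique flow supported on $\mathcal T$ with $Cq=p$. Suppose that $h_e>0$ for all $e\in\mathcal T$ and*

$$
a\sum_{e\in\mathcal T}\frac{|q_e|}{h_e}<1. \tag{11}
$$

*Then on every trajectory of (1), (5), $\eta$ is bounded and*

$$
\omega\to\omega^*\mathbf 1,\qquad (d,\hat d)\to(d^*,\hat d^*),\qquad CP\to p .
$$

*If the set $Z^*=\{C^T\theta:\nabla V(\theta)=p\}$ is discrete, then $\eta$ and $P$ converge.*

*Proof.* By (11) there are weights $w_e>0$, $e\in\mathcal T$, with $w_eh_e>|q_e|$ and $w:=\sum_{e\in\mathcal T}w_e<1/a$. In particular $w<1$. Write $E=\frac12v^TMv$ and consider

$$
U=E+V(\theta)-p^T\theta+\sum_{e\in\mathcal T}w_eS_e(\eta_e)+\frac w\Gamma\,z^TMv. \tag{12}
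$$

This function is locally Lipschitz in time.

*Decrease of $U$.* Since $\mathbf 1^Ty=0$, the derivative of $E+V-p^T\theta$ is $v^T(-g-y)+y^Tv=-v^Tg$. By definition $(m_e(\eta_e)-\epsilon)_+\le|z|$, and $|\dot\eta_e|\le\sqrt2|v|$. Hence $\frac d{dt}S_e(\eta_e)\le|z||v|$ almost everywhere. Lemma 2 and (10) give

$$
\dot U\le-v^Tg+w\Gamma|v|^2\le-(1-wa)D_0|v|^2 . \tag{13}
$$

*Lower bound on $U$.* We have $|Mv|\le\sqrt{2\overline ME}$, and (4) gives $|z|\le\sqrt{2\Lambda V}+|p|$. As $\Gamma^2\ge2\Lambda\overline M$, there is a constant $\kappa$ such that

$$
\frac w\Gamma|z^TMv|\le\sqrt{2VE}+\kappa\sqrt E\le\frac{V+E}{\sqrt2}+\kappa\sqrt E .
$$

Moreover $p^T\theta=\sum_{e\in\mathcal T}q_e\eta_e$ and $w_eh_e>|q_e|$. So there are constants $\kappa',\kappa''>0$ with

$$
U\ge\kappa'\Big(E+\sum_{e\in\mathcal T}|\eta_e|\Big)-\kappa''. \tag{14}
$$

*Convergence.* By (13) and (14), $v_{\mathcal G}$ and the tree angles are bounded, and $\int_0^\infty|v|^2dt<\infty$. Since $\mathcal T$ spans the network, $\eta$ and $y$ are bounded.

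At a load bus, $v_j$ is a Lipschitz function of $y_j$. Thus all of $v$ is bounded. By (9), $y$ and $v_{\mathcal G}$ are Lipschitz on $[0,\infty)$, and therefore so is $v_{\mathcal L}$. A square-integrable Lipschitz function tends to zero, so $v\to0$. Continuity of the controllers gives $(d,\hat d)\to(d^*,\hat d^*)$ and $g\to0$.

Integrating (9) shows that $\int_t^{t+1}y\,dt'\to0$. This integral differs from $y(t)$ by at most $\Lambda\sup_{t'\ge t}|v(t')|$. Hence $y\to0$, that is, $CP\to p$.

Finally, the limit set of the bounded curve $\eta(t)$ is nonempty, connected and contained in $Z^*$. If $Z^*$ is discrete, the limit set is a single point. ∎

For the linear flows (3), let $\lambda_2>0$ be the second smallest eigenvalue of the Laplacian. Then $m_e(\phi)\ge\lambda_2|\phi|/\sqrt2-|CP^0-p|$. So $h_e=\infty$ for every line, and (11) always holds. The set $Z^*$ is a single point. Theorem 4 therefore contains [1, Theorem 1], for all injections and all susceptances.

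From now on the flows are sinusoidal.

*Proof of Theorem 1.* We have $|P^m-d^*|_1\le\rho$. The entries of $\hat d^*$ have a common sign and sum to $\mathbf 1^T(P^m-d^*)$, so $|\hat d^*|_1\le\rho$. Thus $|p|_1\le2\rho$. Since $\mathbf 1^Tp=0$, the positive and negative parts of $p$ each have $\ell_1$ norm at most $\rho$. Up to sign, a tree flow $q_e$ is the sum of $p$ over one side of a cut. It follows that

$$
|q_e|\le\rho,\qquad |p|\le\sqrt2\rho,\qquad \epsilon=|\overline d-\underline d|\le2\rho .
$$

Choose $\mathcal T$ attaining $\sigma(B)$. The function $m_e$ is $2\pi$-periodic, and $m_e\ge\mu_e-|p|$. For $e\in\mathcal T$, (8) and $a\ge1$ give

$$
h_e\ge\sigma_e-\frac{|p|+\epsilon}{\sqrt2}\ge\sigma-3\rho>(n-1)a\rho .
$$

The tree has $n-1$ lines, so (11) holds. If (6) has finitely many solutions, $Z^*$ is discrete. Theorem 4 now applies. ∎

To prove Theorem 2, fix a line $e=(i,j)$ and set $\theta_j=0$. Write the remaining angles as $\vartheta=(x,\phi)\in\mathbb T^{n-2}\times\mathbb T$, where $\phi=\theta_i$. Let $W(x,\phi)$ be the potential of all lines other than $e$. For $\lambda\in\mathbb R$ define

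$$
r(x,\phi,\lambda):=\big(\partial_xW,\ \partial_\phi W+\lambda\big)\in\mathbb R^{n-1},\qquad
A_\delta:=\Big\{(\phi,\lambda)\in\mathbb T\times\mathbb R:\ \min_x|r|<\delta\Big\}.
$$

The set $A_\delta$ does not depend on $B_e$. When $\lambda=B_e\sin\phi$, the vector $r$ is $\nabla V$ with its $j$th entry removed.

**Lemma 3.** *The area of $A_\delta$ is at most $\pi(n-1)8^{n-1}\delta$.*

**Lemma 4.** *For almost every $B$, equation (6) has finitely many solutions for every $p$.*

*Proof of Theorem 2.* Let $\mathcal B=\{B_e>0:\sigma_e(B)<\delta\}$ and $\delta_1=\sqrt2\pi\delta$. For $B_e\in\mathcal B$ we have $\int_0^{2\pi}\mu_e\,d\phi<2\delta_1$. The set where $\mu_e\ge\delta_1$ therefore has measure less than $2$. Since $\int_0^{2\pi}|\sin\phi|\,d\phi=4$,

$$
\int_{\{\mu_e<\delta_1\}}|\sin\phi|\,d\phi>2 .
$$

The map $(\phi,B_e)\mapsto(\phi,B_e\sin\phi)$ is injective where $\sin\phi\ne0$ and has absolute Jacobian $|\sin\phi|$. It sends every pair with $\mu_e(\phi)<\delta_1$ into $A_{\delta_1}$. By Lemma 3,

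$$
\operatorname{meas}(\mathcal B)\le\tfrac12\operatorname{area}(A_{\delta_1})\le\frac{\pi^2}{\sqrt2}(n-1)8^{n-1}\delta\le n8^n\delta .
$$

This proves part 1. Letting $\delta\to0$ and using Fubini's theorem shows that each set $\{B:\sigma_e(B)=0\}$ is null. Together with Lemma 4, this proves part 2. ∎

**Lemma 5.** *Suppose every bus has inertia, and fix any $B$. There is a constant $\kappa$ such that, for all large $s$, the network with susceptances $sB$ has an injection with $|P^m|\le\kappa\sqrt s$ and a trajectory with $\inf_t(\omega_1-\omega_2)>0$.*

*Proof of Theorem 3.* Let $\Lambda$ refer to the unscaled $B$. Theorem 1 gives

$$
R(s)\ge\frac{D_0\,s\,\sigma(B)}{(n+2)\sqrt{K^2+2s\Lambda\overline M}}-\sum_j\max\{|\underline d_j|,|\overline d_j|\}.
$$

This yields all three lower bounds. Lemma 5 gives the upper bound in part 2.

For part 3, inject $\gamma$ at bus 1 and $-\gamma$ at bus 2. Then $d^*$ and $\hat d^*$ do not depend on $\gamma$ or $s$. Since $M=0$, we have $y=-g$, so $\omega\to\omega^*\mathbf 1$ forces $CP\to p$. This requires $|\gamma-d_1^*-\hat d_1^*|\le s\sum_eB_e$, which gives the upper bound. ∎

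**Remark 1.** Correcting an energy function by an integral of the absolute mismatch is the idea of the Bakaev–Guzh procedure for pendulum-like systems [11]. In a mesh, the flow error on one line need not produce any bus mismatch, because it may be part of a loop flow. We therefore use the least bus mismatch $m_e$ compatible with the line angle. The cross term in (12) is a truncated form of a standard term for damped gradient systems [12]. Lemma 3 is an estimate in the spirit of Yomdin's quantitative Sard theorem [13]. Lemma 4 is essentially known, from Bernstein's facial criterion [14] and its application to these equations in [15]. We include a proof because we need one null set that serves every $p$.

**Remark 2.** Theorem 1 extends to the governor and turbine dynamics of [2]. Suppose that at some generator buses $d_j$ is the output of a cascade of stable first-order lags with unit gain, driven by the command (5). Assume that the lag states start in $[\underline d_j,\overline d_j]$ and that the command is globally $\ell_j$-Lipschitz with $\ell_j<D_j$. Put $\ell_j=0$ at the other buses. Then Theorem 1 holds with $D_0=\min_j(D_j-\ell_j)$.

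Indeed, the lag states remain in their intervals, so the second bound in (10) and Lemma 2 are unchanged. Each cascade has $L^2$ gain at most one, so at these buses

$$
\|d_j-d_j^*\|_{L^2[0,t]}\le\ell_j\|v_j\|_{L^2[0,t]}+\text{const}.
$$

For any $D'<D_0$ it follows that $\int_0^tv^Tg\ge D'\int_0^t|v|^2-\text{const}$, uniformly in $t$. Choose $D'>w\Gamma$ and integrate the first inequality in (13). With (14), this again bounds $U$ and $\int|v|^2$. The rest of the proof applies, and $d\to d^*$ because the lags are stable.

## V. Case studies

**Two buses.** Take Lipschitz controllers and $\epsilon=0$. Here $m_e(\phi)=\sqrt2\,|B_e\sin\phi-q_e|$, and (11) reads

$$
a|q_e|<\frac1{2\pi}\int_0^{2\pi}|B_e\sin\phi-q_e|\,d\phi .
$$

With no inertia, equal damping and no controllable load, $a=1$. The criterion then reduces to $|q_e|<B_e$, which is strict feasibility.

**Weakly meshed networks.** Let $\mathcal S\subset\mathcal N$ contain exactly one end of $e$. Let $b$ be the total susceptance of the other lines leaving $\mathcal S$. Since the entries of $\nabla V$ sum to zero,

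$$
\frac{\sqrt n}2|\nabla V|\ge\Big|\sum_{l\in\mathcal S}\partial_lV\Big|\ge B_e|\sin\eta_e|-b .
$$

Using $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$, we obtain

$$
\sigma_e(B)\ge\frac{(B_e-b)_+^2}{\sqrt{2n}\,B_e}. \tag{15}
$$

Every tree thus has $\sigma\ge\min_eB_e/\sqrt{2n}$. Suppose next that each line lies on at most one cycle, and each cycle has a unique weakest line. Deleting these weakest lines leaves a spanning tree on which (15) is positive. For such networks Theorem 1 gives a closed-form condition with polynomial dependence on $n$.

**An exceptional network.** This example adapts the balanced twisted cycles of Sclosa [16]. Take two rings of five buses with ring susceptances $s$. Join each bus of one ring to each bus of the other by a line of susceptance $s/20$. Let $D_j=1$ and $c_j(x)=x^2/2$ on $[-1,1]$. Inject $\gamma$ at each bus of the first ring and $-\gamma$ at each bus of the second, where $0<\gamma<2$. The OLC solution is $d^*=\hat d^*=0$.

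Give the $k$th buses of the two rings the angles $2\pi k/5\pm\gamma t/2$. The ring flows cancel at each bus, and the phasors of each ring sum to zero. Hence $\nabla V=0$. This is a trajectory for every $s$ and every $M$, with $\omega_j=d_j=\hat d_j=\pm\gamma/2$. Since $\gamma$ can be arbitrarily small, $R(s)=0$ for all $s$.

When $M=0$, this failure attracts an open set of initial states. Let $\xi_\pm$ be the angle perturbations on the two rings, each with its ring mean removed, and let $\xi=(\xi_+,\xi_-)$. For small $\xi$ the loads are unsaturated and $\frac d{dt}|\xi|^2=-\xi^T\nabla V$. The ring lines contribute to $\xi^T\nabla V$ at least

$$
s\cos\tfrac{2\pi}5\big(2-2\cos\tfrac{2\pi}5\big)|\xi|^2-O(s|\xi|^3)\ge0.4\,s|\xi|^2 .
$$

The phasor sum of each ring has modulus at most $\sqrt5|\xi_\pm|$. The connecting lines therefore contribute at most $\frac s2|\xi_+||\xi_-|\le\frac s4|\xi|^2$ in absolute value, whatever the ring means are. So $\xi\to0$ exponentially, and the loads converge to the nonoptimal values $\pm\gamma/2$.

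**The exponential factor in Theorem 2.** Let $n\ge3$ and let $e$ join buses 1 and 2. Join each bus $l\ge3$ to bus 1 with susceptance $b$ and to bus 2 with susceptance $2^{l-3}$. For signs $\varsigma_l=\pm1$ set

$$
\theta_1=\phi,\qquad\theta_2=0,\qquad\theta_l=\arg\big(\varsigma_l(b\exp(\mathrm i\phi)+2^{l-3})\big).
$$

Then $\partial_lV=0$ for $l\ge3$. As $b\to\infty$, $\partial_1V=-\partial_2V$ tends uniformly to $(B_e+\sum_l\varsigma_l2^{l-3})\sin\phi$. Hence

$$
\sigma_e\le\frac2\pi\Big|B_e+\sum_l\varsigma_l2^{l-3}\Big|+o(1).
$$

The signed sums take every odd integer value in $(-2^{n-2},2^{n-2})$. For fixed $\delta<1$ and large $b$, the set $\{B_e>0:\sigma_e<\delta\}$ thus has measure at least $2^{n-2}\delta$. Both the linear dependence on $\delta$ and an exponential dependence on $n$ are necessary in Theorem 2(1).

## VI. Conclusion

On a lossless network with fixed voltage magnitudes and damping at every bus, decentralized load control reaches the OLC optimum from every initial state under sinusoidal flows whenever (8) holds. On every connected graph, almost all susceptances satisfy (8) after sufficient scaling, and some exceptional ones must be excluded. For networks with positive margin, the radius of global convergence has order $\sqrt s$ when all buses have inertia and order $s$ when none does. With both kinds of buses we have proved the lower bound of order $\sqrt s$, but have not determined the exact order. Line losses and voltage dynamics are not treated.

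## Appendix: Proofs of Lemmas

### 1) Proof of Lemma 1

The minimizer in (5) is unique and lies in a fixed compact interval, so it depends continuously on $\nu$. Adding the optimality inequalities at $\nu$ and $\nu'$ gives $(\nu-\nu')(d_j(\nu)-d_j(\nu'))\ge0$. Hence $\sum_j(d_j(\nu)+D_j\nu)$ is a continuous increasing bijection of $\mathbb R$, and $\omega^*$ exists and is unique.

The pair $(d^*,\hat d^*)$ is feasible. Subject to the load limits alone, it uniquely minimizes the OLC objective minus $\omega^*\sum_j(d_j+\hat d_j)$. The subtracted term is constant on the feasible set, so this pair is the unique solution of OLC. ∎

### 2) Proof of Lemma 2

The map $y\mapsto z$ is the identity minus the projection onto the ball of radius $\epsilon$, so it is $1$-Lipschitz. Hence $|\dot z|\le\Lambda|v|$ almost everywhere. Also $z^Ty=|z|(|z|+\epsilon)$. By (9) and (10),

$$
\begin{aligned}
\frac d{dt}(z^TMv)&=\dot z^TMv-z^Tg-z^Ty\\
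&\le\Lambda\overline M|v|^2+K|z||v|-|z|^2\\
&\le\tfrac12\big(\Gamma^2|v|^2-|z|^2\big).
\end{aligned}
$$

Divide by $\Gamma$ and add the inequality $|z||v|\le|z|^2/(2\Gamma)+\Gamma|v|^2/2$. ∎

### 3) Proof of Lemma 3

For $n=2$ we have $r=\lambda$, and the area is $4\pi\delta$. Let $n\ge3$ and fix $\delta'>\delta$.

*A surface covering $A_\delta$.* For $\xi=(\xi',\xi'')\in\mathbb R^{2(n-2)}$ define

$$
J=|r|^2+\sum_{l=1}^{n-2}\big(\xi'_l\cos x_l+\xi''_l\sin x_l\big).
$$

For fixed $(\phi,\lambda)$, the map $(x,\xi)\mapsto\partial_xJ$ is a submersion, because $\sin x_l$ and $\cos x_l$ never vanish together. By the parametric form of Sard's theorem, for almost every $\xi$ all critical points of $J(\cdot,\phi,\lambda)$ are nondegenerate. The set of $(\phi,\lambda,\xi)$ where this fails is closed, hence measurable. By Fubini's theorem we can fix $\xi$ with $2|\xi|_1<\delta'^2-\delta^2$ such that nondegeneracy holds for almost every $(\phi,\lambda)$.

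Let

$$
\Sigma=\{(x,\phi,\lambda):\ \partial_xJ=0,\ \det\partial_x^2J\ne0,\ |r|<\delta'\}.
$$

This is a smooth surface, locally a graph over $(\phi,\lambda)$. If $(\phi,\lambda)\in A_\delta$, a minimizer of $J$ over $x$ satisfies $|r|^2<\delta^2+2|\xi|_1<\delta'^2$. So the projection of $\Sigma$ covers almost all of $A_\delta$.

*An identity between area forms.* The definition of $r$ gives $\sum_{l=1}^{n-1}r_l\,d\vartheta_l=dW+\lambda\,d\phi$. Taking exterior derivatives,

$$
d\lambda\wedge d\phi=\sum_{l=1}^{n-1}dr_l\wedge d\vartheta_l .
$$

Therefore

$$
\operatorname{area}(A_\delta)\le\int_\Sigma|d\lambda\wedge d\phi|\le\sum_{l=1}^{n-1}\int_\Sigma|dr_l\wedge d\vartheta_l|. \tag{16}
$$

*Counting preimages.* The map $(\vartheta_l,r_l)$ sends $\Sigma$ into $\mathbb T\times(-\delta',\delta')$, which has area $4\pi\delta'$. By the area formula, the $l$th term in (16) is the integral over this strip of the number of preimages at which the map has full rank.

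Such a preimage of $(\alpha,\beta)$ is a nonsingular solution of the square system

$$
\partial_xJ=0,\qquad \vartheta_l=\alpha,\qquad r_l=\beta .
$$

Substitute $\vartheta_l=\alpha$, and replace each of the other $n-2$ angles by its cosine and sine. Together with $\lambda$, this gives $2n-3$ unknowns. They satisfy $n-2$ circle equations of degree two, $n-2$ equations of degree at most four, and one equation of degree at most two. The solution remains nonsingular, so it is isolated over $\mathbb C$. Bézout's theorem bounds the number of isolated solutions by the product of the degrees, which is at most $2\cdot8^{n-2}$.

Thus (16) is at most $(n-1)\cdot2\cdot8^{n-2}\cdot4\pi\delta'$. Let $\delta'\downarrow\delta$. ∎

### 4) Proof of Lemma 4

Put $\zeta_l=\exp(\mathrm i\theta_l)$ and normalize $\zeta_n=1$. With

$$
\Phi(\zeta)=\sum_{(i,j)\in\mathcal E}B_{ij}\Big(\frac{\zeta_i}{\zeta_j}+\frac{\zeta_j}{\zeta_i}\Big),
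$$

equation (6) becomes $\zeta_l\partial_l\Phi=2\mathrm ip_l$ for all $l$.

Suppose that for some $p$ this system has infinitely many solutions in $(\mathbb C\setminus\{0\})^n$. The solution set then contains an irreducible algebraic curve. Some coordinate is nonconstant on the smooth compact model of this curve, and so has a pole. In a local parameter $\tau$ at the pole,

$$
\zeta_l=u_l\tau^{k_l}(1+O(\tau)),\qquad u_l\ne0,\quad k_l\in\mathbb Z,
$$

where $k_n=0$ and not all $k_l$ vanish.

Since the graph is connected, $\bar k:=\max_{(i,j)\in\mathcal E}|k_i-k_j|$ is positive. Let $\mathcal F$ be the set of lines attaining this maximum, each oriented so that $k_i-k_j=-\bar k$. Put $\Phi_{\mathcal F}(\zeta)=\sum_{(i,j)\in\mathcal F}B_{ij}\zeta_i/\zeta_j$. Comparing coefficients of $\tau^{-\bar k}$ gives $u_l\partial_l\Phi_{\mathcal F}(u)=0$ for all $l$. Multiplying by $k_l$ and summing gives $-\bar k\,\Phi_{\mathcal F}(u)=0$. So $u$ is a critical point of $\Phi_{\mathcal F}$ with value zero. This condition does not involve $p$.

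Choose $e=(i,j)\in\mathcal F$ and write $(\zeta_j/\zeta_i)\Phi_{\mathcal F}=B_e+\Psi$. The Laurent polynomial $\Psi$ does not depend on $B_e$, and $-B_e$ is one of its critical values. A Laurent polynomial is constant on each irreducible component of its critical set, so it has finitely many critical values.

Hence, given $\mathcal F$, $e$ and the other susceptances, only finitely many values of $B_e$ are possible. The corresponding set of $B$ is semialgebraic, and it is null by Fubini's theorem. There are finitely many choices of $\mathcal F$ and $e$. ∎

### 5) Proof of Lemma 5

Let $V$ and $\Lambda$ refer to the unscaled $B$, and let $\mathbf e_1$ be the first unit vector. We seek a solution of the form

$$
\theta(t)=\tau\mathbf e_1+u(\tau),\qquad\tau=\Omega\sqrt s\,t, \tag{17}
$$

with $\Omega>0$ independent of $s$. Here $u$ lies in the space $X$ of $2\pi$-periodic $C^1$ functions with values in $\mathbb R^n$, normed by $\|u\|=\max\{\sup|u|,\sup|u'|\}$.

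Write $\langle f\rangle$ for the mean of a continuous periodic function $f$. Let $\mathcal Kf$ be the periodic solution with mean zero of

$$
\Omega^2Mu''=\langle f\rangle-f .
$$

The operator $\mathcal K$ is bounded from $C^0$ into $C^2$. Its norm $k_0$ as a map into $X$ is proportional to $\Omega^{-2}$. Fix $\Omega$ so that $k_0\Lambda\le\frac12$ and $k_0\sup|\nabla V|\le\frac14$.

*The undamped orbit.* Put $F(u)(\tau)=\nabla V(\tau\mathbf e_1+u(\tau))$. The map $\mathcal KF$ is a contraction of $X$ with constant $\frac12$, and its fixed point $u_0$ has $\|u_0\|\le\frac14$. Since $\nabla V$ is odd, this map preserves the closed subspace of odd functions. Thus $u_0$ is odd and $\langle F(u_0)\rangle=0$.

*Adding damping and control.* Put

$$
G_s(u)=\frac{D\omega+d(\omega)}s,\qquad\text{where }\ \omega=\Omega\sqrt s\,(\mathbf e_1+u').
$$

The loads are bounded, so there is a constant $\kappa_0$ with $\sup|G_s(u)|\le\kappa_0/\sqrt s$ whenever $s\ge1$ and $\|u\|\le\frac12$.

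Let $s\ge1$ be large enough that $\varrho:=2k_0\kappa_0/\sqrt s\le\frac14$. For $\|u-u_0\|\le\varrho$,

$$
\|\mathcal K(F(u)+G_s(u))-u_0\|\le\frac\varrho2+\frac{k_0\kappa_0}{\sqrt s}=\varrho .
$$

So $\mathcal K(F+G_s)$ maps this closed ball continuously into itself. Its image is bounded in $C^2$, and hence relatively compact in $X$. Schauder's theorem gives a fixed point $u$ in the ball.

Set $P^m=s\langle F(u)+G_s(u)\rangle$. Then (17) satisfies

$$
M\ddot\theta=s\Omega^2Mu''=P^m-s\nabla V(\theta)-D\omega-d(\omega),
$$

which is the closed loop with susceptances $sB$. Since $\langle F(u_0)\rangle=0$,

$$
|P^m|\le s\Big(\Lambda\varrho+\frac{\kappa_0}{\sqrt s}\Big)\le2\kappa_0\sqrt s .
$$

Finally, $|u'|\le\frac12$ gives $\omega_1-\omega_2\ge\Omega\sqrt s\,(1-1/\sqrt2)>0$ at all times. ∎
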